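# THE WORST-CASE COMPLEXITY OF THE ADAPTIVE INVERSE SCALE SPACE METHOD FOR SPARSE SIGNALS AND GAUSSIAN MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive inverse scale space method solves $\ell^1$-minimization problems in finitely many steps, but the known general bounds on their number are exponential. We study this number for Gaussian $m\times n$ matrices. If $n\ge m$ is polynomial in $m$ and $s$ is a small constant multiple of $m/\log(en/m)$, then with high probability its maximum over all $s$-sparse signals is $\exp(m^{1/3+o(1)})$.

The upper bound extends to noisy data with a discrepancy stopping rule. It also holds for bounded matrices under Gaussian perturbations of inverse polynomial size, simultaneously for all data, as long as the iterates have at most $m/4$ nonzero entries.

*Key words and phrases.* Compressed sensing, inverse scale space, iteration complexity, random matrices.

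## 1. INTRODUCTION

A basic task in compressed sensing is to recover a sparse vector $\hat u\in\mathbb R^n$ from $m\le n$ measurements $f=A\hat u$ by solving

$$\|u\|_1\to\min_u\quad\text{subject to } Au=f. \tag{1.1}$$

Burger, Möller, Benning and Osher [4] approached (1.1) through the inverse scale space flow

$$\partial_t q=f-Au,\qquad p=A^Tq\in\partial\|u\|_1,\qquad q(0)=0. \tag{1.2}$$

They showed that (1.2) has a solution with piecewise constant $u$, each new value of which solves a sign-constrained least-squares problem. Their main convergence result [4, Theorem 2] states that this *adaptive inverse scale space method* (aISS) reaches a solution of (1.1) after a finite number $K(A,f)$ of steps. The proof counts sign patterns, which gives $K\le3^n$. The authors expected far fewer steps in reasonable settings and, under conditions on $A$, proved this for signals with one or two nonzero entries.

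Finite termination has since been extended to polyhedral regularizers [17] and studied in the language of differential inclusions [24, 13]. The best general bound we know is that of Pesme and Flammarion [22], namely $K\le\min\{2^n,\sum_{j\le m}\binom nj\}$ for columns in general position. They also obtain $K=s$ for an $s$-sparse signal if the gaps between the magnitudes of its entries are large compared with $\delta_{2s}\|\hat u\|$, where $\delta_{2s}$ is the restricted isometry constant. Support recovery along the flow is analyzed in [21, 6].

Specially designed matrices force exponentially many steps in the closely related gravitational method [5, 18], the Lasso homotopy [16] and the Lawson–Hanson method [7]. Polynomial bounds hold for the shadow vertex simplex method [23] and the Lasso homotopy [14] if the instance is perturbed after it has been chosen. The uniform guarantees of compressed sensing use the opposite order: one random matrix has to serve all sparse signals, including those that depend on it.

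We determine the complexity of aISS in this uniform sense. Let $A$ have independent $N(0,1/m)$ entries and suppose that

$$m\le n\le\exp(m^{1/10}),\qquad s\ge 3m/\log^3n,\qquad m\ge Cs\log(en/s).$$

We prove that, with probability tending to one as $m\to\infty$,

$$\exp\Big(\frac{c\,m^{1/3}}{\log^2n}\Big)\ \le\ \max_{\hat u\ s\text{-sparse}}K(A,A\hat u)\ \le\ \exp\big(C\,m^{1/3}\log^2n\big). \tag{1.3}$$

Here and below, $c$ and $C$ are positive absolute constants whose values may change. For comparison, when $m$ is of order $s\log(en/s)$, even counting only the supports of size $O(s)$ gives no better than $\exp(O(m))$.

The upper bound starts from a principle familiar from the smoothed analysis of local search [8]: many small improvements require many near coincidences in the input. Here the data can be chosen to create such coincidences. We therefore use only differences of residuals, in which $f$ cancels. The lower bound combines a doubling construction in the tradition of [12, 16] with a nonlinear analogue of the random subset sum theorems in [15, 2]. We derive that analogue from the spread lemma [1, 10].

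Section 2 collects the properties of the flow that we need. The upper bound is proved in Section 3 and the lower bound in Section 4. Section 5 discusses what remains open.

## 2. INVERSE SCALE SPACE METHODS

We write $\|\cdot\|$ for the Euclidean and spectral norms, $A_j$ for a column of $A$, and $A_S$ for the submatrix with columns in $S$. The range of $A_S$ is $V_S$, the orthogonal projection onto it is $P_S$, and $P_S^\perp=I-P_S$. The restricted isometry constant is $\delta_s=\max_{|S|\le s}\|A_S^TA_S-I\|$.

### 2.1. The aISS flow

A solution of (1.2) consists of a locally Lipschitz $q$ and a measurable $u$ satisfying (1.2) almost everywhere. The variable $q$ is unique, because two solutions obey

$$\tfrac12\partial_t\|q-\tilde q\|^2=-(p-\tilde p)\cdot(u-\tilde u)\le0 .$$

By [4, Theorem 1], there are times $0=t_0<t_1<\dots$ and a solution with $u=u_k$ on $[t_k,t_{k+1})$, where $u_k$ minimizes $\|Au-f\|$ over the cone

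$$\mathcal C_k=\{u:\ p(t_k)\in\partial\|u\|_1\}.$$

The time $t_{k+1}$ is the first at which a moving component of $p$ reaches $\pm1$. It is infinite exactly when $A^T(f-Au_k)=0$, and then $K(A,f)=k$. We set

$$S_k=\operatorname{supp}u_k,\qquad r_k=f-Au_k,\qquad E_k=\|r_k\|^2 .$$

The following is a quantitative form of [4, Proposition 2].

**Lemma 1.** *We have $r_k=P_{S_k}^\perp f$ and, for $k<K$,*

$$0<\|r_k-r_{k+1}\|^2\le E_k-E_{k+1}. \tag{2.1}$$

*In particular, no support is repeated, and $K(A,f)$ is finite for every $f$.*

*Proof.* The sign constraints on $S_k$ are inactive, so $A_{S_k}^Tr_k=0$. This gives the first claim. It also shows that $p$ does not move on $S_k$, whence $u_k\in\mathcal C_{k+1}$. Since $Au_{k+1}$ is the projection of $f$ onto the convex set $A\mathcal C_{k+1}$, the right inequality in (2.1) follows.

A component $j$ that reaches $\pm1$ at $t_{k+1}$ satisfies $p_j(t_{k+1})A_j\cdot r_k>0$. Optimality of $u_{k+1}$ gives $p_j(t_{k+1})A_j\cdot r_{k+1}\le0$. Hence $r_k\ne r_{k+1}$. □

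### 2.2. Sparsity of the iterates

For a sparse signal the iterates remain sparse. The proof adapts the classical regularizing estimate for gradient flows [3, Chapter III].

**Lemma 2.** *There is an absolute integer $C_1\ge2$ with the following property. Let $\delta_{C_1s}\le1/2$ and $f=A\hat u+e$, where $\hat u$ is $s$-sparse. Then there is a first index $k_*$ with $\|r_{k_*}\|\le2\|e\|$, and $|S_k|\le C_1s$ for $k\le k_*$. If $e=0$, then $u_{k_*}=\hat u$.*

*Proof.* The last iterate is a least-squares solution, so $k_*$ exists. By [9, Theorem 6.13], $\delta_{2s}\le 1/2$ implies

$$\|v_S\|_1\le\theta\|v_{S^c}\|_1+\tau\sqrt s\,\|Av\|\qquad(v\in\mathbb R^n,\ |S|\le s)$$

with absolute constants $\theta<1$ and $\tau$. Thus $\hat u$ is the unique solution of (1.1) when $e=0$, and the last claim follows from [4, Theorem 2]. Moreover, $\hat u$ minimizes $\|u\|_1+\tau\sqrt s\|A(u-\hat u)\|$. The optimality condition provides $\hat q$ with $A^T\hat q\in\partial\|\hat u\|_1$ and $\|\hat q\|\le\tau\sqrt s$.

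Put $z=q-\hat q$ and $r=f-Au$. The two subgradient conditions give $r\cdot z\le f\cdot z\le e\cdot z$, and Lemma 1 gives $f\cdot r=\|r\|^2$. For $t<t_{k_*}$ we obtain

$$\partial_t\big(\|z\|^2-2t\,f\cdot z\big)\le-2t\|r\|^2\le-8t\|e\|^2 .$$

Integration yields $\|z-te\|^2+3t^2\|e\|^2\le\|\hat q\|^2$. Hence $\|q(t)\|\le3\tau\sqrt s$ for $t\le t_{k_*}$. Every $J\subset S_k$ with $k\le k_*$ and $|J|\le C_1s$ therefore satisfies

$$|J|=\|A_J^Tq(t_k)\|^2\le14\tau^2s.$$

It suffices to take $C_1>14\tau^2$. □

## 3. CONVERGENCE ANALYSIS FOR GAUSSIAN MATRICES

In this section $4\le4s\le m\le n$ and

$$A=\bar A+\sigma\Gamma,\qquad |\bar A_{ij}|\le1,\qquad0<\sigma\le1, \tag{3.1}$$

where $\bar A$ is deterministic and $\Gamma$ has independent standard Gaussian entries.

**Theorem 1.** *Under (3.1), the following holds with probability at least $1-3n^{-s}$, simultaneously for all $f\in\mathbb R^m$. If the aISS iterates $u_0,\dots,u_N$ are all $s$-sparse, then*

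$$N\le\exp\Big(C\,(s^{1/3}+\log n)\,\log n\,\log\frac n\sigma\Big).$$

We first isolate a property of $A$ that does not involve $f$. The rest of the proof is deterministic.

### 3.1. Exceptional vectors

Put $\kappa=(n/\sigma)^3$. For disjoint index sets $F,D$ with $|F|\le s$ and $d=|D|\ge1$, define

$$B=P_F^\perp A_D,\qquad g=g(d)=\big\lceil\sqrt{s/d}\,\big\rceil,\qquad\varepsilon=\kappa^{-30g}.$$

A unit vector $y$ is *exceptional* for $(F,D)$ if there are $J\subset D$ with $|J|\le d/20$ and $v\in\mathbb R^D$ supported in $J$ such that

$$\|v\|\le\kappa,\qquad\|y-Bv\|\le\varepsilon,\qquad\|A_{D\setminus J}^Ty\|\le\varepsilon .$$

Thus $y$ is nearly spanned by a few of the projected columns and is nearly orthogonal to the others.

**Lemma 3.** *With probability at least $1-3n^{-s}$, both of the following hold.*

*(i) $\|A\|\le\kappa$, and $\|Av\|\ge\|v\|/\kappa$ for all $2s$-sparse $v$.*

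*(ii) For every $(F,D)$ with $d\ge4g$ there is a subspace $W\subset V_{F\cup D}$ of dimension less than $g$ such that every exceptional vector lies within $3\sqrt\varepsilon$ of $W$.*

*Proof.* The standard tail bound for $\|\Gamma\|$ gives $\|A\|\le3n$ except with probability $e^{-n^2/2}\le n^{-s}$. The distance of a column from the span of $2s-1$ others is the norm of a Gaussian vector of dimension at least $2s$. It is below $\sigma n^{-2}$ with probability at most $n^{-4s}$. There are at most $n^{2s}$ choices of these columns. Hence, except with probability $n^{-2s}$, we have $\|Av\|\ge\sigma n^{-2}\|v\|_\infty$ for all $2s$-sparse $v$. This proves (i).

Fix $(F,D)$ with $d\ge4g$. For each admissible $J$, take an $(\varepsilon/\kappa)$-net of the ball of radius $\kappa$ in $\mathbb R^J$. This gives at most

$$2^d(3\kappa^2/\varepsilon)^{d/20}\le\kappa^d\varepsilon^{-d/20}$$

pairs $(J,v)$. Call a pair *bad* if $\|A_{D\setminus J}^TBv\|\le3\kappa\varepsilon$. Under (i), every exceptional vector is within $2\varepsilon$ of $Bv$ for some bad pair.

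Call a sequence of pairs $(J_i,v_i)$ *separated* if each $y_i=Bv_i$ has distance at least $\sqrt\varepsilon$ from the span of its predecessors. Fix $g$ pairs, and let $\Pi$ be the orthogonal projection of $\mathbb R^D$ onto the span of the $v_i$. We condition on $A_F$ and $\Gamma_D\Pi$. This determines the $y_i$ and leaves the law of $\Gamma_D(I-\Pi)$ unchanged.

Suppose the sequence is separated, and let $e_1,\dots,e_g$ be the Gram–Schmidt basis of the $y_i$. The vectors $(I-\Pi)\Gamma_D^Te_i$ are independent standard Gaussian vectors in $\ker\Pi$. The space $H_i=\ker\Pi\cap\mathbb R^{D\setminus J_i}$ has dimension at least $d-g-d/20\ge d/2$. Given the first $i-1$ of these Gaussian vectors, the projection of $A_D^Ty_i$ onto $H_i$ is isotropic Gaussian, with some mean and with standard deviation at least $\sigma\sqrt\varepsilon$.

If the $i$th pair is bad, this projection has norm at most $3\kappa\varepsilon$. The latter event has conditional probability at most

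$$(3\kappa\sqrt\varepsilon/\sigma)^{d/2}\le\kappa^d\varepsilon^{d/4}.$$

Hence a separated sequence of $g$ bad pairs exists with probability at most

$$(\kappa^2\varepsilon^{1/5})^{gd}\le\kappa^{-4g^2d}\le\kappa^{-4\max\{s,d\}} .$$

For each $d$ there are at most $\kappa^{s+d}$ choices of $(F,D)$. So, except with probability $n\kappa^{-2s}\le n^{-s}$, no such sequence exists for any of them. We then take $W$ to be the span of the $y_i$ in a maximal separated sequence of bad pairs. □

### 3.2. Colouring the iterates

For the rest of the proof of Theorem 1, assume (i) and (ii), and fix $f$ and $s$-sparse iterates $u_0,\dots,u_N$. For $T\supset S_k$ with $|T|\le2s$, define linear functionals on $V_T$ by

$$\varphi^k_j(y)=A_j\cdot y\quad(j\in S_k),\qquad\varphi^k_j(y)=(A_T^\dagger y)_j\quad(j\in T\setminus S_k).$$

If also $S_l\subset T$, then $r_k-r_l=A(u_l-u_k)\in V_T$ and

$$\varphi_j^k(r_k-r_l)=\begin{cases}-A_j\cdot r_l,&j\in S_k,\\ (u_l)_j,&j\in T\setminus S_k.\end{cases} \tag{3.2}$$

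This vanishes if $j$ belongs to both or to neither of $S_k$ and $S_l$.

**Lemma 4.** *For $y\in V_T$ and $k,l\le N$,*

$$\kappa^{-2}\|y\|\le\max_j|\varphi^k_j(y)|\le\kappa\|y\|,\qquad|E_k-E_l|\le\kappa^2\|r_k-r_l\|^2 .$$

*Proof.* In each term of $\|y\|^2=\sum_{j\in T}(A_T^\dagger y)_j\,(A_j\cdot y)$, both factors have modulus at most $\kappa\|y\|$, and one of them is $\varphi_j^k(y)$. Since $|T|\le\kappa$, the first claim follows.

Next, $E_k-E_l=A^T(r_k+r_l)\cdot(u_l-u_k)$. For $j\in S_k\cup S_l$, one of $A_j\cdot r_k$ and $A_j\cdot r_l$ is zero, so their sum and difference have the same modulus. Thus $|E_k-E_l|\le\|A^T(r_k-r_l)\|\,\|u_l-u_k\|$, and (i) applies. □

For an interval $\mathcal I\subset\{0,\dots,N\}$, let

$$F(\mathcal I)=\bigcap_{k\in\mathcal I}S_k,\qquad D(\mathcal I)=\Big(\bigcup_{k\in\mathcal I}S_k\Big)\setminus F(\mathcal I),\qquad\rho(\mathcal I)=\max_{k,l\in\mathcal I}\|r_k-r_l\|.$$

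Thus $D(\mathcal I)$ contains the indices that enter or leave the support during $\mathcal I$. A subinterval $\mathcal I'$ is *rich* in $\mathcal I$ if $|D(\mathcal I')|\ge\frac{39}{40}|D(\mathcal I)|$.

**Lemma 5.** *Let $d=|D(\mathcal I)|\ge1$ and $\chi=\min\{d,g(d)\}$. The elements of $\mathcal I$ can be coloured with at most $\kappa^\chi$ colours so that*

$$\|r_k-r_l\|\le\kappa^{33\chi}\max\{\rho(\mathcal I'),\rho(\mathcal I'')\} \tag{3.3}$$

*whenever $\mathcal I',\mathcal I''$ are rich and $k\in\mathcal I'$, $l\in\mathcal I''$ have the same colour.*

*Proof.* Write $F=F(\mathcal I)$ and $D=D(\mathcal I)$. If $d<4g$, then $\mathcal I$ has at most $2^d\le16^\chi\le\kappa^\chi$ elements, and each receives its own colour. Assume therefore that $d\ge4g$, so that $\chi=g$.

We first show that a violation of (3.3) produces an exceptional vector. Let $\rho$ be the maximum in (3.3), and put

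$$y=r_k-r_l,\qquad J=D\setminus\big(D(\mathcal I')\cap D(\mathcal I'')\big).$$

Then $|J|\le d/20$. For $j\in D(\mathcal I')$, the $j$th entry of the iterate vanishes somewhere in $\mathcal I'$, and so does $A_j\cdot r$. By (i), both $|(u_k)_j|$ and $|A_j\cdot r_k|$ are at most $\kappa\rho$. The same holds for $l$ and $\mathcal I''$.

Let $v$ be the restriction of $u_l-u_k$ to $J$. Since $y\perp V_F$, we have $y=B(u_l-u_k)_D$, and hence

$$\|v\|\le\kappa\|y\|,\qquad\|y-Bv\|\le\kappa^3\rho,\qquad\|A_{D\setminus J}^Ty\|\le\kappa^3\rho .$$

If (3.3) fails, then $\kappa^3\rho<\varepsilon\|y\|$, so $y/\|y\|$ is exceptional.

Let $W$ be given by (ii). If $W=\{0\}$, there are no exceptional vectors and one colour suffices. Otherwise $g\ge2$, so $d<s$ and $T=F\cup D$ has at most $2s$ elements. For each $k\in\mathcal I$, the restrictions of the $\varphi_j^k$ to $W$ span the dual of $W$, by Lemma 4. Select $\dim W$ of them whose determinant has maximal modulus. By Cramer's rule, every $\varphi^k_j|_W$ is a combination of the selected ones with coefficients in $[-1,1]$.

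The colour of $k$ records the selected indices and which of them lie in $S_k$. There are at most $(2n)^g\le\kappa^g$ colours. If $k$ and $l$ have the same colour, the selected functionals vanish at $y$ by (3.2).

If (3.3) failed for this pair, some $w\in W$ would lie within $3\sqrt\varepsilon$ of $y/\|y\|$. Then $|\varphi_j^k(w)|\le3g\kappa\sqrt\varepsilon$ for all $j$. Lemma 4 would give $\|w\|\le3g\kappa^3\sqrt\varepsilon<1/2$, contradicting $\|w\|\ge1-3\sqrt\varepsilon$. □

### 3.3. Counting the steps

Put $\beta=40/39$. An interval has *level* $h\ge1$ if $\beta^{h-1}\le|D(\mathcal I)|<\beta^h$. It has level $0$ if $D(\mathcal I)$ is empty, in which case it is a single point. All levels are at most $h_*=\lfloor\log_\beta n\rfloor+1$. A subinterval that is not rich has a smaller level.

At level $h$, the number $\chi$ in Lemma 5 is at most

$$\chi_h=\min\big\{\beta^h,\ 1+\sqrt{s\beta^{1-h}}\big\}.$$

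Splitting the sum where $\beta^h$ passes $s^{1/3}$, we find

$$X:=\sum_{h=1}^{h_*}\chi_h\le C(s^{1/3}+\log n). \tag{3.4}$$

Let $\Delta(\mathcal I)$ be the decrease of $E$ between the endpoints of $\mathcal I$. The next result extends (2.1) to intervals of any length.

**Proposition 1.** *Every interval satisfies $\rho(\mathcal I)\le\kappa^{35X}\sqrt{\Delta(\mathcal I)}$.*

*Proof.* Let $\eta(\mathcal I)$ be the largest value of $\|r_k-r_{k+1}\|$ within $\mathcal I$, or zero for a single point. Put $\Theta_h=\kappa^{35(\chi_1+\dots+\chi_h)}$. By (2.1), it suffices to prove $\rho(\mathcal I)\le\Theta_h\eta(\mathcal I)$ for intervals of level at most $h$. This is clear for $h=0$.

Let $\mathcal I$ have level $h$, put $\lambda=\Theta_{h-1}\eta(\mathcal I)$, and assume $\rho(\mathcal I)>\lambda$. By induction, every subinterval with $\rho>\lambda$ is rich. Starting at any $k\in\mathcal I$, add neighbouring indices one at a time until $\rho$ first exceeds $\lambda$. The result is a rich subinterval that contains $k$ and has $\rho\le2\lambda$.

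By Lemma 5, the residuals of any one colour form a set of diameter at most $2\kappa^{33\chi_h}\lambda$. Join two colours if they occur at consecutive indices. This graph is connected, and following a simple path in it gives

$$\rho(\mathcal I)\le\kappa^{\chi_h}(2\kappa^{33\chi_h}+1)\lambda\le\kappa^{35\chi_h}\lambda .\qquad\square$$

*Proof of Theorem 1.* Let $N_h$ be the largest number of steps in an interval of level at most $h$, so that $N_0=0$. Cut an interval of level $h$ into consecutive blocks of $N_{h-1}+1$ steps and a shorter remainder. Adjacent blocks share an endpoint, and every block is rich. Give each block the colour of its first index, and put $R=\kappa^{70X}$.

Consider two blocks of the same colour, with decreases $\Delta'$ and $\Delta''$. Let $k$ and $l$ be their respective endpoints that lie farthest apart. Lemmas 4 and 5, Proposition 1 and the triangle inequality give

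$$\max\{\Delta',\Delta''\}\le|E_k-E_l|\le\kappa^2\|r_k-r_l\|^2\le R^2\max\{\Delta',\Delta''\}. \tag{3.5}$$

Apply this to the first and last blocks of one colour whose decreases lie in a dyadic range $[x,2x)$. Since $E$ is decreasing, there are at most $2R^2$ such blocks.

To bound the number of dyadic ranges that occur, fix the second block in (3.5) to be one with the smallest decrease in its colour. Take $T=S_k\cup S_l$ and $\xi=\max_j|\varphi_j^k(r_k-r_l)|$. Lemma 4 and (3.5) show that

$$\xi/R\le\sqrt{\Delta'}\le\kappa^3\xi .$$

By (3.2), $\xi$ is one of the numbers $|A_j\cdot r_l|$ or $|(u_l)_j|$, where $l$ is an endpoint of the fixed block. There are at most $4n$ such numbers. Hence at most $1+8n(\log_2(\kappa^3R)+1)$ dyadic ranges occur, and each colour has at most $R^3$ blocks.

There are at most $\kappa^X$ colours, so $N_h+1\le R^4(N_{h-1}+1)$. Thus $N\le\kappa^{280Xh_*}$, and (3.4) completes the proof. □

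For sparse signals the assumption on the iterates is automatic.

**Corollary 1.** *Let $A$ have independent $N(0,1/m)$ entries, with $1\le s\le n$ and $Cs\log(en/s)\le m\le n$. With probability at least $1-3n^{-s}-2e^{-cm}$, the following holds for all $s$-sparse $\hat u$ and all $e\in\mathbb R^m$. For $f=A\hat u+e$, aISS reaches $\|Au_k-f\|\le2\|e\|$ within*

$$\exp\big(C(s^{1/3}+\log n)\log^2n\big)$$

*steps. If $e=0$, it terminates at $\hat u$ within this number of steps.*

*Proof.* We have $\delta_{C_1s}\le1/2$ with probability at least $1-2e^{-cm}$ [9, Chapter 9]. Apply Lemma 2, and then Theorem 1 with $\bar A=0$, $\sigma=m^{-1/2}$ and $C_1s$ in place of $s$. □

## 4. A COUNTEREXAMPLE TO POLYNOMIAL COMPLEXITY

We now show that the exponent $1/3$ cannot be lowered.

**Theorem 2.** *Let $A$ have independent $N(0,1/m)$ entries, with $m\le n\le\exp(m^{1/10})$. With probability tending to one as $m\to\infty$, there is a vector $\hat u$, depending on $A$ and having at most $3m/\log^3n$ nonzero entries, such that*

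$$K(A,A\hat u)\ge\exp\big(c\,m^{1/3}/\log^2n\big).$$

While a set $S$ stays in the support, the remaining columns act through their projections onto $V_S^\perp$. We first construct a small Gram matrix with a long trajectory. We then choose $S$ so that a fixed set of projected columns has almost exactly this Gram matrix.

### 4.1. A flow on the orthant

For a symmetric positive definite matrix $M$, consider

$$\partial_tw=Mx-b,\qquad w\ge0,\qquad x\ge0,\qquad w\cdot x=0. \tag{4.1}$$

The variables $w$ and $x$ will play the roles of $1-p$ and $u$. In the inner product given by $M^{-1}$, this is the gradient flow of a linear function restricted to the orthant. By [3, Théorème 3.1], every $w(0)\ge0$ gives a global Lipschitz solution with $\|\partial_tw\|_{M^{-1}}\le\|b\|_{M^{-1}}$. In particular, $x$ is bounded in terms of $M$ and $b$ alone.

Let $(w^*,x^*)$ solve (4.1) with $M^*$ in place of $M$, for the same $b$ and the same initial value. If $\frac12I\preceq M\preceq2I$, then

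$$\|w(t)-w^*(t)\|\le2\|M-M^*\|\int_0^t\|x^*\|. \tag{4.2}$$

Indeed, $z=w-w^*$ satisfies $z\cdot(x-x^*)\le0$, so that $\frac12\partial_t(z\cdot M^{-1}z)\le z\cdot M^{-1}(M-M^*)x^*$.

**Lemma 6.** *Let $m$ be large, $3\le L\le\sqrt m$ and $d=3L+2$. There are $b^*\in\mathbb R^d$ and a symmetric matrix $M^*$ with $\|M^*-I\|\le1/m$ such that the following holds for every $\omega\in[\frac12,\frac32]$. The flow (4.1) for $(M^*,b^*)$ with initial value $(0,\dots,0,\omega)$ has a solution on a finite time interval with*

$$\|w^*\|\le\tfrac74,\qquad\int\|x^*\|\le m^L,$$

*along which $w_1^*$ falls from $\omega m^{-8L}$ to $0$ on $2^L$ disjoint intervals.*

*Proof.* Put $\eta=m^{-2}$. We begin in dimension one with $M=b=1$, $x=0$ and $w=1-t$ on $[0,1]$.

Suppose a solution on $[0,\bar t]$ is given, with $\|M\|\le2$ and $\|b\|,\|x\|\le V$. We add three coordinates that run this solution, reset it, and run it again. Put

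$$z=\frac{w(\bar t)-w(0)}{\bar t},\qquad\Lambda=\frac{4V}\eta,\qquad v=\frac{z-b}\Lambda .$$

Then $\|z\|\le3V$, $\|v\|\le\eta$ and $|v\cdot x|\le\Lambda$. Define

$$M^+=\begin{pmatrix}M+vv^T&v&v&0\\v^T&1&0&\eta\\v^T&0&1&0\\0&\eta&0&1\end{pmatrix},\qquad b^+=\begin{pmatrix}z\\\Lambda\\\Lambda\\2\Lambda/\eta\end{pmatrix}.$$

We choose $x^+$ as in the following table, where $x$ stands for $x(t)$ in the first row and for $x(t-2\bar t)$ in the last.

| time | $x^+$ | $\partial_tw^+=M^+x^+-b^+$ |
|---|---|---|
| $[0,\bar t)$ | $(x,\ \Lambda-v\cdot x,\ 0,\ 0)$ | $(Mx-b,\ 0,\ v\cdot x-\Lambda,\ \eta(\Lambda-v\cdot x)-2\Lambda/\eta)$ |
| $[\bar t,2\bar t)$ | $(0,\ 0,\ 0,\ 2\Lambda/\eta)$ | $(-z,\ \Lambda,\ -\Lambda,\ 0)$ |
| $[2\bar t,3\bar t]$ | $(x,\ 0,\ \Lambda-v\cdot x,\ 2\Lambda/\eta)$ | $(Mx-b,\ \Lambda+v\cdot x,\ 0,\ 0)$ |

The old components of $w^+$ start at $w(0)$. They follow $w$, return to $w(0)$ along a segment, and follow $w$ again. We fix the three new components by requiring them to vanish at times $0$, $2\bar t$ and $\bar t$, respectively. The signs in the table show that they are nonnegative and complementary to $x^+$. Thus (4.1) holds.

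The distance of the matrix from the identity grows by at most $3\eta$, and $V$ can be replaced by $V/\eta^3$. After $L$ repetitions we have $\bar t=3^L$ and $V=m^{6L}$, and $w_1$ falls from $1$ to $0$ on $2^L$ disjoint intervals. Every component of $w$ vanishes at some time, so $\|w\|\le3\sqrt d\,V\bar t\le m^{7L}$.

One more coordinate produces the required initial value. Put $\Lambda=m^{8L}$ and $v=-(w(0)+b)/\Lambda$, so that $\|v\|\le\eta$, and let

$$M^*=\begin{pmatrix}M+vv^T&v\\v^T&1\end{pmatrix},\qquad b^*=\begin{pmatrix}-w(0)\\\Lambda\end{pmatrix}.$$

Take $x^*=0$ until the time $\tau=\omega/\Lambda$, at which $w^*=(\tau w(0),0)$. At time $\tau(1+t)$, for $0\le t\le\bar t$, take

$$w^*=(\tau w(t),0),\qquad x^*=(x(t),\ \Lambda-v\cdot x(t)).$$

This solves (4.1). The stated bounds follow from $\|M^*-I\|\le3(L+1)\eta$, $\|w^*\|\le\omega(1+m^{-L})$ and $\int\|x^*\|\le3\Lambda\tau3^L$. □

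### 4.2. Prescribing a projected Gram matrix

We use two known results. The first is the spread lemma [1, 10], in the form of [19, Theorem 1.2].

*Let a random $s$-element subset of a finite set, $s\ge2$, contain each fixed set $J$ with probability at most $R^{-|J|}$, where $R>1$. Select each point of the ground set independently with probability at least $C\log s/R$. Then, with probability at least $0.9$, the selection contains a possible value of the random subset.*

The second concerns a $d\times j$ block $\Xi$ of a Haar distributed orthogonal matrix of order $N\ge d+j$. By [11, Lemma 2.5], its density on $\{\|\Xi\|<1\}$ is

$$\phi_{N,j}(\Xi)=\pi^{-dj/2}\prod_{i=0}^{d-1}\frac{\Gamma((N-i)/2)}{\Gamma((N-j-i)/2)}\ \det(I-\Xi^T\Xi)^{(N-d-j-1)/2}, \tag{4.3}$$

where $\Gamma$ now denotes the Gamma function. For $j\ge d$, the matrix $Z=\Xi\Xi^T$ has the matrix beta density [20, Section 3.3]

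$$\beta_{N,j}(Z)\propto\det Z^{(j-d-1)/2}\det(I-Z)^{(N-j-d-1)/2},\qquad0\prec Z\prec I. \tag{4.4}$$

**Proposition 2.** *Let $d$ be large, $d\ge2\log N$ and $d^3\log N\le s\le N/10$. Let $U\in\mathbb R^{N\times d}$ have orthonormal columns, and let $Z^*$ be symmetric with $\|(N/s)Z^*-I\|\le1/d$. With probability at least $4/5$, a sample of $\lceil Cs\log s\rceil$ independent standard Gaussian vectors in $\mathbb R^N$ contains $s$ vectors such that the projection $P$ onto their span satisfies*

$$\|U^TPU-Z^*\|\le N^{-5d}.$$

*Proof.* Let $\mathcal B$ be the open box of symmetric matrices whose entries are within $N^{-6d}$ of those of $Z^*$. Their eigenvalues lie between $(1-2/d)s/N$ and $\bar z=(1+2/d)s/N\le1/2$.

Take $s$ independent standard Gaussian vectors. Let $\Omega$ be the event that they are linearly independent and $Z=U^TPU\in\mathcal B$. For a nonempty $J\subset\{1,\dots,s\}$ with $|J|=j$, put

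$$\psi_J=\frac{\mathbb P(\Omega\mid\text{the vectors indexed by }J)}{\mathbb P(\Omega)}.$$

By symmetry, it suffices to estimate $\psi_J$ for $J=\{1,\dots,j\}$. Let $e_1,\dots,e_s$ be the Gram–Schmidt basis of the vectors, and put $\Xi_j=U^T(e_1,\dots,e_j)$ and $Z_j=\Xi_j\Xi_j^T$. For $j\le s/2$, conditionally on the first $j$ vectors,

$$Z=Z_j+(I-Z_j)^{1/2}Z'(I-Z_j)^{1/2}, \tag{4.5}$$

where $Z'$ has density $\beta_{N-j,s-j}$.

*First part: $j>s/d$.* For $0\le i\le s/2$, the density $\beta_{N-i,s-i}$ is maximal at $z_0I$, where

$$z_0=\frac{s-i-d-1}{N-i-2d-2}\in[1/N,1/4].$$

Its logarithm is a sum of one function of each eigenvalue, and the second derivative of that function is $O(s/z_0^2)$ on $[z_0/2,2z_0]$. The density is therefore at least half its maximum on the entrywise box of radius $N^{-3}$ about $z_0I$. Hence the maximum is at most $2N^{3d^2}$. It is at least $2^{-d^2}$, because all entries lie in $[-1,1]$.

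For $i=0$, the eigenvalues on $\mathcal B$ are $z_0(1+O(1/d))$. The same bound on the second derivative gives

$$\beta_{N,s}\ge2^{-d^2}e^{-Cs/d}\quad\text{on }\mathcal B .$$

If $j>s/2$, it follows that

$$\psi_J\le1/\mathbb P(\Omega)\le2^{d^2}e^{Cs/d}N^{6d^3}\le e^{Cj}.$$

If $s/d<j\le s/2$, then $\psi_J=0$ unless $Z_j\preceq I/2$. In that case the Jacobian of (4.5) is $\det(I-Z_j)^{(d+1)/2}\ge2^{-d^2}$. Since $d^2\log N\le s/d$, we again obtain $\psi_J\le N^{Cd^2}e^{Cs/d}\le e^{Cj}$.

*Second part: $j\le s/d$.* The law of $\Xi_s$ is invariant under orthogonal transformations from the right. Given $Z$, the matrix $Z^{-1/2}\Xi_s$ is therefore uniformly distributed among matrices with orthonormal rows. By (4.5), $\psi_J$ depends only on $\Xi_j$. Bayes' formula now gives

$$\psi_J\le\sup_{Z\in\mathcal B}\frac{\det Z^{-j/2}\,\phi_{s,j}(Z^{-1/2}\Xi_j)}{\phi_{N,j}(\Xi_j)} .$$

We use $j+d+1\le3s/d$ and the bounds

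$$(x-1)^{j/2}\le\frac{\Gamma(x+j/2)}{\Gamma(x)}\le(x+j/2)^{j/2}\qquad(x>1).$$

They show that the normalizing constants in (4.3), together with $\det Z^{-j/2}$, contribute at most $((1-2/d)(1-3/d))^{-dj/2}\le e^{3j}$.

Let $\lambda_i$ be the eigenvalues of $\Xi_j^T\Xi_j$. The numerator vanishes unless all $\lambda_i\le\bar z$. In that case Bernoulli's inequality gives

$$\det(I-\Xi_j^TZ^{-1}\Xi_j)\le\prod_i(1-\lambda_i/\bar z)\le\prod_i(1-\lambda_i)^{1/\bar z}.$$

Since $(s-d-j-1)/\bar z\ge N(1-5/d)$, the determinants in (4.3) contribute at most $\prod_i(1-\lambda_i)^{-5N/(2d)}$. With $Y_J=N\operatorname{tr}Z_j$ we conclude that

$$\psi_J\le\exp(3j+5Y_J/d). \tag{4.6}$$

Given its predecessors, $e_i$ is uniform on the unit sphere of a subspace of dimension at least $N/2$. Write it as the direction of a standard Gaussian vector $y$ in that subspace. Jensen's inequality, applied to $\|y\|^2$, bounds the conditional expectation of $\exp(N\|U^Te_i\|^2/8)$ by $\mathbb E\exp(\|U^Ty\|^2/4)\le2^{d/2}$. Hence $\mathbb Ee^{Y_J/8}\le2^{dj/2}$. For $d\ge80$, (4.6) now implies

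$$\mathbb P(Y_J>32dj\mid\Omega)\le e^{3j}e^{-2dj}2^{dj/2}\le e^{-dj}.$$

Let $\Omega'\subset\Omega$ be the event on which $Y_J\le32d|J|$ for all $J$ with $|J|\le s/d$. Since $\sum_{j\ge1}s^je^{-dj}\le1/2$, we have $\mathbb P(\Omega')\ge\mathbb P(\Omega)/2$.

Let $\nu$ be the law of the $s$ vectors conditioned on $\Omega'$. The density of its marginal on $J$, relative to the Gaussian law, is at most $2\psi_J$. For $|J|\le s/d$ it vanishes where $Y_J>32d|J|$. By the first part and (4.6), it is at most $C^{|J|}$ for every $J$.

*Third part: selection.* Partition $\mathbb R^N$ into $Q$ boxes of equal Gaussian measure, using dyadic quantiles in each coordinate. The set $\Omega$ is open. For large $Q$, the products of boxes contained in $\Omega$ therefore have total $\nu$-measure at least $1/2$. Condition $\nu$ on their union, and record the box containing each vector. This gives a random $s$-element subset of $\{1,\dots,s\}\times\{1,\dots,Q\}$ to which the spread lemma applies with $R=Q/(2C)$.

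Take $s$ independent groups of Gaussian vectors, each of Poisson size with mean $C'\log s$. Each pair of a group and a box is occupied independently, with probability $1-\exp(-C'\log s/Q)$. For a large absolute $C'$, the spread lemma yields a tuple in $\Omega$ with probability at least $0.9$. The groups contain at most $2C's\log s$ vectors in total with probability at least $0.9$, which proves the claim. □

### 4.3. Construction of the signal

*Proof of Theorem 2.* For a small absolute constant $c_0>0$, put

$$s=\lfloor m/\log^3n\rfloor,\qquad L=\lfloor c_0m^{1/3}/\log^2n\rfloor,\qquad d=3L+2,\qquad N=m-s.$$

Fix disjoint index sets $S'$ and $D$ of sizes $s$ and $d$. Let $M_0=A_D^TP_{S'}^\perp A_D$ and $\mu=C\sqrt{\log n/m}$. With probability tending to one, the following hold.

(a) $\delta_{3s}\le C/\log n$.

(b) The entries of $A^TA-I$ and of $A_{S'}^\dagger A_D$ have modulus at most $\mu$. So do the numbers $A_j\cdot P_{S'}A_i$ for $i\in D$ and $j\ne i$.

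(c) $A_D^TP_{S'}A_D\succeq\frac s{2m}I$ and $\|M_0-\frac NmI\|\le C\sqrt{d/m}$.

Here (a) and (c) are the usual bounds on Gaussian singular values [9, Chapter 9]. For (b), use concentration of the column norms for the diagonal of $A^TA$. Each remaining quantity is linear in one column when the others are fixed, so Gaussian tails and a union bound apply.

Our assumption on $n$ gives $\mu dm/s=O(m^{-1/60})$. Below, $o(1)$ terms in vectors are uniform over the entries, and $\mathbf 1$ is the vector of ones.

*First part: the support.* Take $M^*$ and $b^*$ from Lemma 6, put $\gamma=(N-s)/m$, and write $P_{S'}^\perp A_D=UM_0^{1/2}$. By (c), the matrix

$$Z^*=I-\gamma M_0^{-1/2}M^*M_0^{-1/2}$$

satisfies $\|(N/s)Z^*-I\|\le C\sqrt{dm}/s\le1/d$, provided that $c_0$ is small.

Condition on $A_{S'}$ and $A_D$. The projections of the other columns onto $V_{S'}^\perp\cong\mathbb R^N$ are independent isotropic Gaussian vectors. They can be divided into at least $c\log^2n$ samples of the size required in Proposition 2. With probability tending to one, some sample succeeds. Adding its $s$ selected indices to $S'$ gives a set $S$, disjoint from $D$, with

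$$M:=\gamma^{-1}A_D^TP_S^\perp A_D,\qquad\|M-M^*\|\le2N^{-5d}\le m^{-10L}. \tag{4.7}$$

We now fix a matrix $A$ that satisfies (a)–(c) and (4.7).

*Second part: a starting point.* Let $j_0$ be the last index of $D$, and put $D'=D\setminus\{j_0\}$, $T=S\cup D'$ and $G=A_{D'}^TA_{D'}$. By (b), the absolute row sums of $G-I$ are at most $d\mu=o(1)$. Define

$$\xi=4(A_{D'}^TP_{S'}A_{D'})^{-1}\mathbf 1,\qquad y=P_{S'}A_{D'}\xi-3A_{D'}G^{-1}\mathbf 1 .$$

Then $A_{D'}^Ty=\mathbf 1$, and (c) gives $\|\xi\|_1\le8dm/s$. By (b), $A_j\cdot y=o(1)$ for all $j\notin D'$. Also by (b), the coefficients of $y$ in the columns of $A_T$ are $o(1)$ on $S$ and $-3+o(1)$ on $D'$.

Choose independent signs $\varsigma_i$, $i\in S$, with means $A_i\cdot y$. Put

$$\zeta=(\varsigma-A_S^Ty,\ 0)\in\mathbb R^T,\qquad q^0=y+A_T(A_T^TA_T)^{-1}\zeta .$$

By (a), the rows of $(A_T^TA_T)^{-1}-I$ have norm $O(1/\log n)$, as do the rows $A_j^TA_T(A_T^TA_T)^{-1}$ for $j\notin T$. Hoeffding's inequality and a union bound provide signs for which all $n$ products of these rows with $\zeta$ are $O(1/\sqrt{\log n})$. Fix such signs.

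Let $z=\vartheta M^{-1}b^*\in\mathbb R^D$, where $\vartheta>0$ is sufficiently small depending on $A$. Define $q^1$, $\alpha$ and $\alpha'$ by

$$q^1=q^0+z_{j_0}P_T^\perp A_{j_0}=A_S\alpha+A_{D'}\alpha'+z_{j_0}A_{j_0}.$$

Our choices give

$$\begin{gathered}A_S^Tq^1=\varsigma,\qquad A_{D'}^Tq^1=\mathbf 1,\qquad A_j\cdot q^1=o(1)\quad(j\notin T),\\ \alpha=\varsigma+o(1),\qquad\alpha'=-3\cdot\mathbf 1+o(1).\end{gathered} \tag{4.8}$$

Let $\hat u$ equal $\alpha$ on $S$, $z$ on $D$, and zero elsewhere. It has at most $2s+d\le3s$ nonzero entries, and $f=A\hat u$ satisfies

$$f-q^1=A_{D'}(z_{D'}-\alpha'). \tag{4.9}$$

*Third part: the flow on $[0,1]$.* Solve (4.1) with the matrix $G$, the vector $b=A_{D'}^Tf$, and $w(0)=\mathbf 1$. By (4.8) and (4.9), $b=4\cdot\mathbf 1+o(1)$.

Almost everywhere, $x_j>0$ implies $\partial_tw_j=0$, that is, $(Gx)_j=b_j$. Applying this to the largest entry gives $\|x\|_\infty\le5$. If $w_j>0$, then $x_j=0$ and $\partial_tw_j\le5d\mu-b_j\le-3$. Hence $0\le w\le\mathbf 1$ and $w(1)=0$.

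Let $u=x$ on $D'$ and $u=0$ elsewhere, and set $q(t)=tf-A_{D'}\int_0^tx$. Then $p_{D'}=\mathbf 1-w$. The difference $q(1)-q^1$ lies in $V_{D'}$ by (4.9), and it is orthogonal to $V_{D'}$ by (4.8). Thus $q(1)=q^1$.

It follows that $q(t)-tq^1=A_{D'}\big(t\int_0^1x-\int_0^tx\big)$. The entries of this coefficient vector have modulus at most $5(1-t)$. Therefore

$$|p_j(t)|\le t\,|A_j\cdot q^1|+5d\mu(1-t)\le1\qquad(j\notin D'),$$

and $(u,q)$ solves (1.2) on $[0,1]$.

*Fourth part: the flow after time $1$.* Now let $(w,x)$ solve (4.1) for $(M,b^*)$ with

$$w(0)=\mathbf 1-A_D^Tq^1=(0,\dots,0,\omega),\qquad\omega=1+o(1).$$

On the time interval of Lemma 6, (4.2) and (4.7) give

$$\|w-w^*\|\le2m^{-9L}. \tag{4.10}$$

In particular, $\|w\|\le2$. For $t\ge1$ such that $\tau=\gamma\vartheta(t-1)$ lies in this interval, define

$$\begin{gathered}u_D=\vartheta x(\tau),\qquad u_S=\alpha+A_S^\dagger A_D(z-u_D),\\ q(t)=q^1-\gamma^{-1}P_S^\perp A_DM^{-1}\big(w(\tau)-w(0)\big),\end{gathered}$$

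with $u=0$ outside $S\cup D$. Direct substitution gives

$$\partial_tq=P_S^\perp A_D(z-u_D)=f-Au,\qquad p_S=\varsigma,\qquad p_D=\mathbf 1-w(\tau).$$

The subgradient condition holds on $D$ by (4.1) and $\|w\|\le2$. It holds on $S$ for small $\vartheta$: the bound on $x$ is independent of $\vartheta$, so $u_S$ has the signs $\varsigma$. Finally, $q(t)-q^1$ lies in $V_{S\cup D}$ and has norm $O(1)$. By (a) and (4.8), $p_j=o(1)$ for all remaining indices.

We have constructed a solution of (1.2). By uniqueness, its dual variable is the one computed by aISS. By Lemma 6 and (4.10), the first component of $p_D$ rises $2^L$ times and falls between consecutive rises. It is affine between the times $t_k$ and constant after $t_K$. Hence $K(A,f)\ge2^L$. □

Corollary 1 and Theorem 2 together prove (1.3).

## 5. CONCLUSIONS & OUTLOOK

For Gaussian matrices in the range of (1.3), with $n$ polynomial in $m$, the largest number of aISS steps over all $s$-sparse signals is $\exp(m^{1/3+o(1)})$ with high probability. In this setting the finite termination theorem of [4] thus has a quantitative form with the optimal exponent. The proof of Theorem 1 uses the method only through Lemma 1, so it applies to any sequence of sparse least-squares fits that satisfies (2.1).

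Two questions are not settled here. Theorem 1 does not cover the steps taken after a support has exceeded $m/4$, as can happen for data that are not sparsely generated. Also, the signal in Theorem 2 is chosen with knowledge of $A$ and has entries of very different sizes. A polynomial bound remains possible for signals chosen independently of the matrix, as in the experiments of [4].

## REFERENCES

1. R. Alweiss, S. Lovett, K. Wu, and J. Zhang, *Improved bounds for the sunflower lemma*, Ann. of Math. **194** (2021), 795–815.
2. L. Becchetti et al., *On the multidimensional random subset sum problem*, arXiv:2207.13944.
3. H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.
4. M. Burger, M. Möller, M. Benning, and S. Osher, *An adaptive inverse scale space method for compressed sensing*, Math. Comp. **82** (2013), 269–299.
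5. S. Y. Chang and K. G. Murty, *The steepest descent gravitational method for linear programming*, Discrete Appl. Math. **25** (1989), 211–239.
6. A. Declèves, E. Boursier, and N. Flammarion, *Statistical benefits of fine-tuning from pretrained initialization in diagonal linear networks*, arXiv:2609.34756.
7. Y. Disser and N. Mosis, *Wolfe's minimum-norm-point method generalizes the simplex method*, arXiv:2611.12680.
8. M. Etscheid and H. Röglin, *Smoothed analysis of local search for the maximum-cut problem*, ACM Trans. Algorithms **13** (2017).
9. S. Foucart and H. Rauhut, *A mathematical introduction to compressive sensing*, Birkhäuser, 2013.
10. K. Frankston, J. Kahn, B. Narayanan, and J. Park, *Thresholds versus fractional expectation-thresholds*, Ann. of Math. **194** (2021), 475–495.
11. T. Jiang, *How many entries of a typical orthogonal matrix can be approximated by independent normals?*, Ann. Probab. **34** (2006), 1497–1529.
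12. V. Klee and G. J. Minty, *How good is the simplex algorithm?*, Inequalities III, Academic Press, 1972, pp. 159–175.
13. G. P. Langlois and J. Darbon, *A fast algorithm based on differential inclusions for solving the lasso problem exactly without homotopy*, arXiv:2507.05562.
14. Y. Li and Y. Singer, *The well tempered Lasso*, arXiv:1806.03190.
15. G. S. Lueker, *Exponentially small bounds on the expected optimum of the partition and subset sum problems*, Random Structures Algorithms **12** (1998), 51–62.
16. J. Mairal and B. Yu, *Complexity analysis of the Lasso regularization path*, Proc. ICML, 2012.
17. M. Möller and M. Burger, *Multiscale methods for polyhedral regularizations*, SIAM J. Optim. **23** (2013), 1424–1456.
18. T. L. Morin, N. Prabhu, and Z. Zhang, *Complexity of the gravitational method for linear programming*, J. Optim. Theory Appl. **108** (2001), 633–658.
19. E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik, *A second moment proof of the spread lemma*, arXiv:2209.11347.
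20. R. J. Muirhead, *Aspects of multivariate statistical theory*, Wiley, 1982.
21. S. Osher, F. Ruan, J. Xiong, Y. Yao, and W. Yin, *Sparse recovery via differential inclusions*, Appl. Comput. Harmon. Anal. **41** (2016), 436–469.
22. S. Pesme and N. Flammarion, *Saddle-to-saddle dynamics in diagonal linear networks*, Proc. NeurIPS, 2023.
23. D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time*, J. ACM **51** (2004), 385–463.
24. Y. Tendero, I. Ciril, J. Darbon, and S. Serna, *An algorithm solving compressive sensing problem based on maximal monotone operators*, SIAM J. Sci. Comput. **43** (2021).
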